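# The price of removing the central unit in multi-agent MILPs: tightening and feasibility time on an exactly solvable example

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed algorithm of Falsone, Margellos and Prandini for multi-agent Mixed Integer Linear Programs (MILPs) on a random problem with $m$ on/off agents and one coupling constraint, over a fixed undirected network. At the equilibrium associated with any step size, the undecided agents are distributed exactly as the roots of a random spanning forest. For a constant step size, a tightening proportional to the expected number of roots is sufficient. It is also necessary when that number is bounded and the self-weights are close enough to one, and in that regime the critical step size of the original algorithm is of the order of the inverse of Kemeny's constant. We then take step sizes proportional to $k^{-\alpha_2}$, $1/2<\alpha_2<1$. With a central unit, feasibility becomes permanent after a number of iterations that is polylogarithmic in $m$, with high probability. Without it, on every expander with self-weights at least $1/2$ and for every fixed tightening factor, order $m^{1/\alpha_2}$ iterations are needed with probability bounded away from zero. This exponent is tight.**

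***Index Terms*—Distributed optimization, mixed integer programming, lower bounds, random spanning forests**

## I. Introduction

Take $m$ cooperating agents that share $p$ resources and have to solve

$$\min_{x_1,\dots,x_m}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to:}\quad \sum_{i=1}^m A_ix_i\le b,\qquad x_i\in X_i,\ i=1,\dots,m, \tag{$\mathcal P$}$$

where $b\in\mathbb R^p$ and each $X_i$ is a bounded mixed-integer polyhedral set.

In dual decomposition, agents respond to resource prices. Under a uniqueness assumption, at most $p$ agents are undecided at the optimal price. Reducing $b$ by $p$ times the largest range of an individual contribution therefore makes the responses feasible [1]. In the decentralized scheme of [2], a central unit learns this tightening and updates the price. In the distributed scheme of [3], consensus steps replace the central unit. The factor $p$ is kept, and all iterates are feasible from some finite index $K_f$ onward. Bounding $K_f$ is left open in [3], where the two schemes behave similarly in a numerical test.

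With a positive step size, however, different agents see different prices, and more than $p$ of them can be undecided at once. In this paper we construct a random example with $p=1$ for which this effect can be computed exactly. For fixed undirected networks we obtain three results.

1. The undecided agents have the law of the roots of a random spanning forest. Their expected number $N$ is an explicit function of the step size and of the Laplacian spectrum.
2. For a constant step size, a tightening of order $N$ is sufficient. It is necessary if $N$ is bounded and the self-weights are close enough to one. In that regime, the factor used in [3] starts to fail when the step size reaches the order of $1/\kappa$, where $\kappa\ge m/4$ is Kemeny's constant.
3. For step sizes proportional to $k^{-\alpha_2}$, $1/2<\alpha_2<1$, the scheme of [2] has a polylogarithmic $K_f$ with high probability. On expanders with self-weights at least $1/2$, the scheme of [3] has $K_f=\Omega(m^{1/\alpha_2})$ with probability bounded away from zero. This is tight up to logarithms, and no constant increase of the tightening avoids it.

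Later work on $\mathcal P$ reduces conservativeness by changing the algorithm, see e.g. [4], [5]. We are not aware of earlier lower bounds on $K_f$. For convex problems, the network lower bounds in [6], [7] are driven by a small spectral gap. Indeed, for the same exponents $\alpha_2$, [7] shows that a distributed subgradient method matches the centralized guarantee on the objective after a transient that depends on the network only through its gap. Our third result shows that feasibility behaves differently, since the delay grows with $m$ while the gap stays constant.

Several tools are borrowed. Equilibria at a constant step size are studied in [8] for smooth costs. The forest measure and its spectral description can be found in [9]. Our change of variables is related to zonotope tilings [10], [11] and to subtractive dither [12]. Treating an on/off unit with an integrator as a rotation, or as a mode-locked oscillator when the integrator leaks, is classical in sigma-delta modulation [13], [14].

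Section II presents the example and the theorems, which are proved in Section III. Section IV evaluates them on standard networks, and Section V discusses their limits.

## II. Proposed example

Fix $m\ge2$ and a tightening factor $\theta\ge1$. Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$, and set

$$x_i=(u_i,z_i)\in X_i=\{u_i\}\times\{0,1\},\qquad c_i^\top x_i=-u_iz_i,\qquad A_ix_i=z_i-u_i,\qquad b=\theta .$$

Agent $i$ is a unit load that can be on ($z_i=1$) or off ($z_i=0$). It has a fractional set-point $u_i$, which is also its reward for being on. The total deviation from the set-points is capped.

Algorithm 1 is the scheme of [3] written for this problem, with weight matrix $W$ and with $\theta$ in place of $p$. The original scheme corresponds to $\theta=1$. Decisions are indexed by $k$ rather than $k+1$, and ties may be broken in any way.

**Algorithm 1** Distributed scheme of [3] applied to the example

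1: Set $\lambda_i(0)=\rho_i(0)=0$ for all $i$

2: **For** $k=0,1,\dots$ and all $i$ **do**

3: $\quad\ell_i(k)=\sum_jW_{ij}\lambda_j(k)$

4: $\quad z_i(k)\in\arg\min_{z\in\{0,1\}}(\ell_i(k)-u_i)z$

5: $\quad\rho_i(k+1)=\max\big\{\max_{j:W_{ij}>0}\rho_j(k),\ \theta\,(\max_{r\le k}z_i(r)-\min_{r\le k}z_i(r))\big\}$

6: $\quad\lambda_i(k+1)=\big[\ell_i(k)+\alpha(k)\big(z_i(k)-u_i-\frac{b-\rho_i(k+1)}m\big)\big]_+$

We call $y(k)=\sum_i(z_i(k)-u_i)$ the *load*. Let $K_f$ be the least index such that $y(k)\le\theta$ for all $k\ge K_f$, with $K_f=\infty$ if there is none.

In the *decentralized scheme* of [2], all agents share one tightening $\rho$ and one price $\ell_i=\lambda$, updated as

$$\lambda(k+1)=\Big[\lambda(k)+\tfrac{\alpha(k)}m\big(y(k)-b+\rho(k+1)\big)\Big]_+ .$$

The factor $m$ between the two step sizes is the one used for the comparison in [3].

### *A. Statement of the main results*

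Two assumptions are in force throughout.

**Assumption 1** (Network). *$W$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.* □

**Assumption 2** (Step size). *The sequence $\alpha(k)$ is positive and non-increasing, with $\alpha(0)\le1$ and $\sum_k\alpha(k)=\infty$.* □

If also $\sum_k\alpha(k)^2<\infty$, then all assumptions of [3] hold almost surely. In particular, the tightened relaxation is a fractional knapsack problem with distinct positive rewards and non-integer capacity, so its primal and dual solutions are unique, and $z=0$ is a Slater point.

Let $L=I-W$ have eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$ and pseudoinverse $L^+$. We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm. For $a>0$, define

$$N(a)=\sum_{j=1}^m\frac a{a+\mu_j},\qquad \kappa=\sum_{j=2}^m\frac1{\mu_j},\qquad \varepsilon=\max_i(1-W_{ii}),\qquad \tau=\|L^+\| .$$

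Here $\kappa$ is Kemeny's constant of $W$.

An *equilibrium at step size $a$* is a pair $(\lambda^\star,z^\star)\in[0,1]^m\times[0,1]^m$ such that

$$L\lambda^\star=a(z^\star-u),\qquad z_i^\star=1\ \text{ if }\lambda_i^\star<u_i,\qquad z_i^\star=0\ \text{ if }\lambda_i^\star>u_i. \tag{1}$$

Its set of *undecided agents* is $S=\{i:0<z_i^\star<1\}$. We also set $e=\lambda^\star+z^\star-u$.

**Theorem 1** (Undecided agents). *For every $a>0$, almost surely there is exactly one equilibrium. The vector $e$ is uniform on $[0,1]^m$ and independent of $S$. For every set $F$ of agents,*

$$\mathbb P(S=F)=\frac{a^{|F|}\det L_{F^c}}{\det(aI+L)}, \tag{2}$$

*where $L_{F^c}$ is the principal submatrix indexed by the complement of $F$. In particular, $|S|$ is distributed as a sum of independent Bernoulli variables with parameters $a/(a+\mu_j)$, and $\mathbb E|S|=N(a)$.* □

Draw a rooted spanning forest with probability proportional to $a^{\#\text{roots}}$ times the product of its edge weights $W_{ij}$. Then (2) is the law of its set of roots [9, Theorem 3.1].

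**Theorem 2** (Sufficient tightening). *If $\alpha(k)\equiv a$, then*

$$\mathbb P(K_f=\infty)\le\min\big\{109\,a\kappa,\ \ 2^{-\theta}\exp(55N(a))\big\}.$$ □

For the converse, say that the step size *dwells at $a$* on $[k_0,k_1]$, where $k_1\le\infty$, if $a\le\alpha(k)\le(1+1/\tau)a$ on that interval. Define

$$T(a)=\Big(m\tau+\frac1a\Big)\log\frac2a,\qquad Y=\sum_{i\in S}(1-z_i^\star).$$

Since $z_i^\star=e_i$ on $S$, the variable $Y$ is a sum of $|S|$ independent uniform variables.

**Theorem 3** (Exact peak load). *For all $\theta,\nu\ge1$ and $\delta>0$ there is an integer $C$, independent of the network, with the following property. Suppose that $m\ge C$, $\varepsilon\le1/C$, $N(a)\le\nu$, and that the step size dwells at $a$ on $[k_0,k_1]$. Then, with probability at least $1-\delta$, the largest load in every block of $C$ consecutive iterations within $[k_0+CT(a),k_1]$ equals $Y$.* □

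**Corollary 1** (Necessary tightening). *In the setting of Theorem 3, let $\alpha(k)\equiv a$. Then $|\mathbb P(K_f=\infty)-\mathbb P(Y>\theta)|\le\delta$. Moreover,*

$$\mathbb P(Y>\theta)\ge1-\frac{16}{3N(a)}\ \text{ if }\ \theta\le\frac{N(a)}4,\qquad\quad \mathbb P(Y>1)=1-\mathbb E\frac1{|S|!}\ge\frac{a\kappa}{2+2a\kappa}.$$ □

In this regime the required tightening is thus of order $N(a)$. For $\theta=1$, the failure probability is of order $\min\{1,a\kappa\}$, up to the additive error $\delta$.

The last result concerns step sizes that are admissible in [3].

**Theorem 4** (Feasibility time). *Fix $\theta\ge1$, $\mu\in(0,1/2]$, $\alpha_1\in(0,1]$ and $\alpha_2\in(1/2,1)$, and let $\alpha(k)=\alpha_1/(k+1)^{\alpha_2}$. There are $c,C>0$ such that the following holds for large $m$, uniformly over all networks with $\varepsilon\le1/2$ and $\mu_2\ge\mu$.*

*(a) With probability $1-o(1)$, the decentralized scheme has $K_f\le(\log m)^C$, and Algorithm 1 has $K_f\le m^{1/\alpha_2}(\log m)^C$.*

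*(b) With probability at least $c$, Algorithm 1 has $K_f\ge c\,m^{1/\alpha_2}$.*

*(c) For every $\delta>0$ there are $\varepsilon_0=\varepsilon_0(\theta,\delta)>0$ and $c'>0$ such that, if also $\varepsilon\le\varepsilon_0$ and $m$ is large enough, Algorithm 1 has $K_f\ge c'm^{1/\alpha_2}$ with probability at least $1-\delta$.* □

The performance guarantee of [3, Theorem 2] includes feasibility, so the lower bounds also apply to its index $K_p$.

## III. Proof of the main results

Let $M=\mathbf 1\mathbf 1^\top/m$, and let a bar denote the average of a vector. Jensen's inequality, together with $\operatorname{tr}L\le m\varepsilon$ and $\|L\|\le2\varepsilon$, gives

$$\frac{ma}{a+\varepsilon}\le N(a)\le1+a\kappa,\qquad \kappa\ge\frac m{4\varepsilon},\qquad \frac1\tau\le2\varepsilon . \tag{3}$$

*Proof of Theorem 1.* For $w\in[0,1]^m$, let $\Pi_i(w)$ be the point of $[w_i-au_i,\,w_i+a(1-u_i)]$ closest to $u_i$. It lies between $w_i$ and $u_i$. Hence $\lambda\mapsto\Pi(W\lambda)$ is a continuous self-map of $[0,1]^m$. It has a fixed point by Brouwer's theorem, and a fixed point yields (1).

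Summing (1) gives $\sum_iz_i^\star=\sum_iu_i$. We work on the almost sure event that $u\in(0,1)^m$ and $\sum_iu_i\notin\mathbb Z$, on which $S\neq\emptyset$.

Suppose that two equilibria satisfy $\max_i(\lambda_i-\lambda_i')>0$. At a maximizer $i$ we have $(L(\lambda-\lambda'))_i\ge0$ and $z_i\le z_i'$. By (1) both are equalities, so all neighbors of $i$ are maximizers too. By connectivity, $\lambda-\lambda'$ is a positive constant vector and $z=z'$. This is impossible, because $\lambda_i=u_i=\lambda_i'$ at an undecided agent. The equilibrium is therefore unique.

By definition,

$$e_i=z_i^\star\ \text{ if }i\in S,\qquad e_i=\lambda_i^\star-u_i\ \text{ if }z_i^\star=0,\qquad 1-e_i=u_i-\lambda_i^\star\ \text{ if }z_i^\star=1. \tag{4}$$

Thus $e\in[0,1]^m$. Also $\lambda^\star=Re$, where

$$R=a(aI+L)^{-1}=a\sum_{t\ge0}(1+a)^{-t-1}W^t$$

is a stochastic matrix.

We now invert the map $u\mapsto(S,e)$. Given $F\ne\emptyset$ and $e\in[0,1]^m$, put $\lambda=Re$. For $i\in F$, put $z_i=e_i$. For $i\notin F$, put $z_i=1$ if $e_i>\lambda_i$ and $z_i=0$ otherwise. Define $\Phi_F(e)=\lambda+z-e$. Then $\Phi_F(e)\in[0,1]^m$, and $(\lambda,z)$ satisfies (1) for $u=\Phi_F(e)$. If $e\in(0,1)^m$, its undecided set is $F$. Conversely, (4) shows that $u=\Phi_S(e)$ for the equilibrium of $u$.

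The map $\Phi_F$ is affine on each of finitely many pieces. Its linear part is always $R-I_{F^c}$, where $I_{F^c}$ is the diagonal indicator matrix of $F^c$. Since

$$(R-I_{F^c})(aI+L)=aI_F-I_{F^c}L,$$

the absolute value of its Jacobian is the right-hand side of (2), which is positive. By uniqueness, $\Phi_F$ is injective outside a null set. For every measurable $E\subseteq[0,1]^m$, a change of variables then gives

$$\mathbb P(S=F,\ e\in E)=\frac{a^{|F|}\det L_{F^c}}{\det(aI+L)}\operatorname{vol}(E).$$

Finally, $\mathbb E\,w^{|S|}=\det(waI+L)/\det(aI+L)=\prod_j(wa+\mu_j)/(a+\mu_j)$. □

**Lemma 1** (Start-up). *We have $\lambda(k)\in[0,1]^m$ for all $k$. If $\sum_i(1-u_i)>\theta$, then for all large $k$*

$$\lambda(k+1)=W\lambda(k)+\alpha(k)(z(k)-u). \tag{5}$$

*If $\sum_i(1-u_i)\ge\theta+m/4$ and $\sum_{k<k'}\alpha(k)>4$, then* (5) *holds for $k\ge k'+m$.* □

*Proof.* An agent is on only if $\ell_i\le u_i$, and off only if $\ell_i\ge u_i$. So $\ell_i\in[0,1]$ implies $\ell_i+\alpha(k)(z_i-u_i)\in[0,1]$. Since $\rho_i\le b$, the first claim follows by induction. It also follows that (5) holds once every $\rho_i$ equals $\theta$.

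All agents are initially on. While they remain so, $\bar\lambda$ grows by at least $\alpha(k)(\sum_i(1-u_i)-\theta)/m$ per iteration. As $\bar\lambda\le1$, some agent eventually switches off, and it does so before $k'$ under the last hypothesis. The value $\theta$ then reaches all agents within $m$ iterations. □

The condition $\sum_i(1-u_i)\ge\theta+m/4$ has probability $1-o(1)$ for fixed $\theta$. We refer to it as the *start-up condition*.

Call $u$ *$n$-regular* at step size $a$ if, for every $h\in(0,1]$, each of the sets

$$O_h^+=\{i:z_i^\star\ge\tfrac1n,\ u_i\le\lambda_i^\star+\tfrac h8\},\qquad O_h^-=\{i:z_i^\star\le1-\tfrac1n,\ u_i\ge\lambda_i^\star-\tfrac h8\}$$

has at least $mh/n$ elements. Since $S\ne\emptyset$, almost every $u$ is $n$-regular for some $n$.

**Proposition 1** (Tracking). *Let $u$ be $n$-regular. Suppose that, on $[k_0,k_1]$, recursion* (5) *holds and the step size dwells at $a$. Then*

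$$\|\lambda(k)-\lambda^\star\|\le26a,\qquad\|\ell(k)-\lambda^\star\|\le27a \tag{6}$$

*for $k_0+30n^2T(a)\le k\le k_1$.* □

*Proof.* We may assume $24a\le1$, since otherwise (6) is trivial. Define

$$d(k)=\sum_{r=k_0}^{k-1}(\alpha(r)-a)W^{k-1-r}(z^\star-u).$$

We have $z^\star-u=(I-W)L^+(z^\star-u)$. The partial sums of $W^{k-1-r}(z^\star-u)$ therefore telescope and have norm at most $2\tau$. Summation by parts gives $\|d(k)\|\le2\tau(\alpha(k_0)-a)\le2a$.

By (1) and (5), the vector $v=\lambda-\lambda^\star-d$ satisfies

$$v(k+1)=Wv(k)+\alpha(k)(z(k)-z^\star),\qquad\|\ell(k)-\lambda^\star-Wv(k)\|\le3a. \tag{7}$$

Fix $h\in[24a,1]$ and write $O=O_h^+$. If $(Wv)_i>h/4$, then $\ell_i>\lambda_i^\star+h/8$. This implies $z_i\le z_i^\star$, and $z_i=0\le z_i^\star-1/n$ if $i\in O$. If instead $(Wv)_i\le h/4$, then $v_i(k+1)\le h/2$, because $\alpha(k)\le3a$ by (3). Hence, component-wise,

$$v(k+1)\le\max\big\{\tfrac h2\mathbf 1,\ Wv(k)-\tfrac an\mathbf 1_O\big\}. \tag{8}$$

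In particular, the bound $v\le h\mathbf 1$ persists once it holds.

Suppose that it holds at $k'$. Put

$$\psi=L^+\Big(\mathbf 1-\frac m{|O|}\mathbf 1_O\Big),\qquad\sigma=\min\Big\{\frac h{16m\tau},\frac{ah}{n^2}\Big\},\qquad V(j)=\Big(\frac{17h}{16}-j\sigma\Big)\mathbf 1+\sigma\psi .$$

Both $\sigma$ and $\|\sigma\psi\|$ are at most $h/16$, and regularity gives $\sigma m/|O|\le a/n$. Therefore $V(0)\ge h\mathbf 1$ and

$$WV(j)-\tfrac an\mathbf 1_O\le V(j+1).$$

Let $j_1=\lceil3h/(8\sigma)\rceil$. Then $V(j)\ge\frac h2\mathbf 1$ for $j\le j_1$, and $V(j_1)\le\frac{3h}4\mathbf 1$. By (8) and induction, $v(k'+j)\le V(j)$ for $j\le j_1$. So the bound improves from $h$ to $3h/4$ in $j_1\le7n^2(m\tau+1/a)$ iterations.

Starting from $h=1$, at most $4\log(2/a)$ such stages give $v\le24a\mathbf 1$. The same argument with $O_h^-$ bounds $-v$. Now (6) follows from (7) and $\|d\|\le2a$. □

By (4), whenever (6) holds,

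$$z_i(k)=z_i^\star\quad\text{for all }i\notin S\text{ with }27a<e_i<1-27a. \tag{9}$$

*Proof of Theorem 2.* If $\sum_i(1-u_i)\le\theta$, every iterate is feasible. Otherwise, Lemma 1 and Proposition 1 give (6) for all large $k$. By (4), an agent with $z_i^\star=0$ can then be on only if $e_i\le27a$. Thus

$$y(k)=\sum_i(z_i(k)-z_i^\star)\le|S|+B,\qquad B=|\{i:e_i\le27a\}|.$$

By (3), $\mathbb P(|S|+B>1)\le N(a)-1+27am\le109a\kappa$.

By Theorem 1, $|S|+B$ is distributed as a sum of independent Bernoulli variables. Its mean is at most $N(a)+27am\le55N(a)$. Hence $\mathbb E\,2^{|S|+B}\le\exp(55N(a))$, and Markov's inequality gives the second bound. □

**Lemma 2** (Uniform regularity). *For all $\nu\ge1$ and $\delta>0$ there is an $n$, independent of the network, such that whenever $N(a)\le\nu$ the following hold with probability at least $1-\delta$:*

*(i) $|S|\le n$, and $e_i\in[\frac1n,1-\frac1n]$ for all $i\in S$;*

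*(ii) $e_i\in[\frac1{nm},1-\frac1{nm}]$ for all $i$;*

*(iii) $u$ is $n$-regular.* □

*Proof.* By Theorem 1, the probability that (i) or (ii) fails is at most $(3\nu+2)/n$.

Since $\lambda^\star=Re$, we have $\mathbb E\sum_i(\lambda_i^\star-\frac12)^2=\operatorname{tr}(R^2)/12\le\nu/12$. So, for some $n_1=n_1(\nu,\delta)$ and with probability at least $1-\delta/3$, all but $n_1$ agents have $\lambda_i^\star\in[\frac14,\frac34]$.

For $n_2\ge2$, Chernoff's bound shows that the $j$-th smallest $e_i$ exceeds $n_2j/m$ with probability at most $\exp(-n_2j/8)$. The same holds for the numbers $1-e_i$. Sum over $j$ and take $n_2=n_2(\delta)$ large. Then, with probability at least $1-\delta/3$ and for all $h\in(0,1]$, at least $\lfloor mh/(8n_2)\rfloor$ agents have $e_i\ge1-h/8$, and at least as many have $e_i\le h/8$.

By (4), an agent with $e_i\ge1-h/8$ and $\lambda_i^\star\le3/4$ belongs to $O_h^+$. Under (i), so does every agent in $S$. Hence

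$$|O_h^+|\ge\max\Big\{1,\ \frac{mh}{8n_2}-1-n_1\Big\}\ge\frac{mh}{8n_2(n_1+2)} .$$

The set $O_h^-$ is symmetric, and it remains to take $n$ large. □

*Proof of Theorem 3.* Take $n$ from Lemma 2 with $\delta/3$ in place of $\delta$. Given $S$, the vector $e_S=(e_i)_{i\in S}$ is uniform on a cube. By Kronecker's theorem, its multiples $-je_S$, $j\ge0$, are almost surely dense modulo $1$. So there is an $H=H(n,\delta)\ge1$ such that, outside an event of probability $\delta/3$, if $|S|\le n$ then the multiples with $j\le H$ come within $1/(4n)$ of every point of the torus in the maximum norm.

For large $C$, the start-up condition fails with probability at most $\delta/3$. We exclude these three bad events.

For $m\ge2\nu$, (3) gives $ma\le2\nu\varepsilon$. We can thus choose $C$ so that $27a<1/(nm)$ and $\gamma:=54\varepsilon<1/(8nH)$. By Lemma 1 and Proposition 1, (6) holds from iteration $k_0+O(n^2T(a))$ to $k_1$. By (9), only agents in $S$ then deviate from $z^\star$. Hence $y(k)\le Y$, with equality when all of them are on.

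For $i\in S$, put $r_i=(\ell_i-u_i)/a$, so that $|r_i|\le27$. Write

$$\ell(k+1)=\lambda(k+1)-L\lambda^\star-L(\lambda(k+1)-\lambda^\star).$$

Using (1), (3), (5) and (6), we obtain

$$r_i(k+1)=r_i(k)+z_i(k)-e_i+\xi_i(k),\qquad|\xi_i(k)|\le\tfrac1\tau+52\varepsilon\le\gamma .$$

Here $z_i=1$ if $r_i<0$ and $z_i=0$ if $r_i>0$. The interval $I_i=[-e_i-\gamma,\,1-e_i+\gamma]$ is invariant. Outside it, $r_i$ moves toward it by at least $1/(2n)$ per iteration and cannot jump over it. So $r_i\in I_i$ after $54n$ further iterations.

From then on, $r_i(k+j)$ is within $j\gamma$ of $r_i(k)-je_i$ modulo $1$. For some $j\le H$, therefore, $r_i(k+j)$ is within $3/(8n)$ of $-e_i/2$ modulo $1$ for all $i\in S$ simultaneously. Since $e_i\ge1/n$ and $\gamma<1/(8n)$, every point of $I_i$ with this property is negative. All agents in $S$ are then on. Taking $C>H$ large enough completes the proof. □

*Proof of Corollary 1.* The first claim follows from Theorem 3 with $k_1=\infty$. By Theorem 1, $Y$ has mean $N(a)/2$ and variance at most $N(a)/3$, so Chebyshev's inequality gives the first bound.

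A sum of $s$ independent uniform variables is at most $1$ with probability $1/s!$. The last bound then follows from $\mathbb P(|S|=1)=\prod_{j\ge2}(1+a/\mu_j)^{-1}\le1/(1+a\kappa)$. □

We turn to Theorem 4. Since $\varepsilon\le1/2$, the matrix $W$ is positive semidefinite, so $\|W^t-M\|\le\min\{2,\sqrt m(1-\mu)^t\}$. Consequently,

$$L^+=\sum_{t\ge0}(W^t-M),\qquad\tau\le\sum_{t\ge0}\|W^t-M\|=O(\log m). \tag{10}$$

If (5) holds from iteration $k'$, then

$$\ell(k)-\bar\lambda(k)\mathbf 1=(W^{k-k'+1}-M)\lambda(k')+\sum_{t=1}^{k-k'}\alpha(k-t)(W^t-M)(z(k-t)-u). \tag{11}$$

*Proof of Theorem 4(a).* Let $q=\log^2m$ and $g=1/(qm)$. Let $u^\circ$ be the $\lceil\sum_iu_i\rceil$-th largest set-point. With probability $1-o(1)$, the start-up condition holds and:

- $\sum_iu_i$ is at distance at least $1/q$ from $\mathbb Z$;
- every subinterval of $[0,1]$ of length $q/m$ contains between $1$ and $3q$ set-points;
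- no other set-point is within $g$ of $u^\circ$.

The first property holds because $\sum_iu_i$ is uniform modulo $1$, and the second by Chernoff's bound on a grid. For the third, fix all set-points except $u_j$. Unless $u^\circ=u_j$, the value $u^\circ$ is one of three fixed order statistics. The failure probability is thus at most $6gm$.

Let $k'$ be such that, for $k\ge k'$, start-up is over, $\alpha(k)\le1/(40q^2)$, and $\|\ell(k)-\bar\lambda(k)\mathbf 1\|\le g/4$. For Algorithm 1 we can take $k'=O((m\log^3m)^{1/\alpha_2})$, by applying (10) and (11) from iteration $\lfloor k/2\rfloor$. For the decentralized scheme there is no disagreement, and the proof of Lemma 1 applies without the delay $m$, so $k'$ is polylogarithmic.

In both schemes, $w=\bar\lambda-u^\circ$ obeys $w(k+1)=w(k)+\alpha(k)y(k)/m$ for $k\ge k'$. Only agents with $|u_i-u^\circ|\le|w|+g/4$ can deviate from the solution of the tightened relaxation, whose load is zero. Thus $|y|\le6m|w|+4q$, and

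$$\alpha(k)|y|/m\le0.15|w|+0.1g .$$

If $|w|>g/4$, then $y$ and $w$ have opposite signs, and

$$|y|\ge\frac1q+\Big\lfloor\frac{m(|w|-g/4)}q\Big\rfloor\ge\frac{m|w|}{2q^2}.$$

In that case $|w(k+1)|\le(1-\alpha(k)/(2q^2))|w(k)|$. If instead $|w(k)|\le g/4$, then $|w(k+1)|\le g/2$.

It follows that $|w|\le g/2$ forever, once the step sizes after $k'$ add up to $2q^2\log(2/g)$. This happens by iteration $O(k')+(\log m)^{O(1)}$. From then on only one agent can deviate, so $y\le1\le\theta$. □

*Proof of Theorem 4(c).* For any $a=\Theta(1/m)$, let $k_1=\Theta(m^{1/\alpha_2})$ be the last iteration with $\alpha(k)\ge a$, and let $k_0=k_1-\lceil m\log^3m\rceil$. Since $\alpha_2<1$,

$$1\le\alpha(k)/a\le1+o(1/\log m)\quad\text{on }[k_0,k_1]. \tag{12}$$

By (10), the step size dwells at $a$ on this interval, and $T(a)=O(m\log^2m)$ is much smaller than its length.

Now choose $a$ so that $N(a)=\nu:=\max\{4\theta,11/\delta\}$. By (3) and $\kappa\le m/\mu$, we have $a=\Theta(1/m)$. The Chebyshev bound in Corollary 1 gives $\mathbb P(Y>\theta)\ge1-\delta/2$. Theorem 3, with $\delta/2$ in place of $\delta$, then yields an infeasible iterate after $k_0$ with probability at least $1-\delta$. □

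*Proof of Theorem 4(b).* The undecided agents need no longer behave like rotations. We show instead that, with probability bounded away from zero, $s=\lceil\theta\rceil+1$ of them lock onto distinct prime periods.

*Step 1: constants.* Let $\phi_i(t)=(W^t-M)_{ii}$ and $\hat\phi_i(P)=\sum_{r\ge1}\phi_i(rP)$. The spectral decomposition and $W_{ii}\ge1/2$ give

$$0\le\phi_i(t+1)\le(1-\mu)\phi_i(t),\qquad\phi_i(t)\ge2^{-t}-\tfrac1m,\qquad G_i:=\sum_{t\ge0}\phi_i(t)\in[\tfrac12,\tfrac1\mu].$$

Choose primes $P_1<\dots<P_s$, depending only on $\theta$ and $\mu$, with

$$P_1>s+1,\qquad(1-\mu)^{P_1}\le\mu/2,\qquad2s(1-\mu)^{P_1-1}<1/P_1 .$$

For $P\ge P_1$,

$$\hat\phi_i(P)\le\frac{1-\mu}{1-(1-\mu)^P}\,\phi_i(P-1)\le(1-\tfrac\mu2)\,\phi_i(P-1).$$

Put $\Delta=\mu2^{-P_s}/32$. For large $m$, each interval $[\hat\phi_i(P_j),\phi_i(P_j-1)]$ then has length at least $16\Delta$. Finally, choose an integer $P_0\ge P_s$ with $(1-\mu)^{P_0-1}\le\Delta$, so that $\hat\phi_i(P_0)\le\Delta$ for all $i$. Set $f_0=\sum_{j=1}^s1/P_j$.

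*Step 2: the event.* Take $a=1/m$. For $j\ge2$, the Bernoulli parameters in Theorem 1 lie in $[\frac1{2m},\frac1{\mu m}]$, so $\mathbb P(|S|=s+1)$ is bounded below. On this event, relabel the agents of $S$ as $0,\dots,s$ in increasing order. Set $\omega_j=e_jG_j-e_0G_0$ and $f=\sum_{j=0}^se_j$. We require

$$\hat\phi_j(P_j)+7\Delta\le\omega_j\le\phi_j(P_j-1)-7\Delta\quad(1\le j\le s),\qquad\frac1{3P_0}\le f-f_0\le\frac2{3P_0}. \tag{13}$$

The linear map $e_S\mapsto(\omega_1,\dots,\omega_s,f)$ is invertible and has bounded entries. So the solutions of (13) form a set whose volume is bounded below.

This set lies in the unit cube. Indeed, $e_0\le0$ would give $f\le2s(1-\mu)^{P_1-1}<f_0$. Hence $e_0>0$, so all $e_j$ are positive, and their sum is $f<1$.

We also require $27a<e_i<1-27a$ for all $i\notin S$, which has conditional probability at least $(1-54/m)^m$. By Theorem 1, all these requirements hold together with probability at least some constant $2c>0$.

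Next let $D_{ij}=\sum_{t\ge0}|(W^t-M)_{ij}|$. Minkowski's inequality gives $\sum_jD_{ij}^2\le\mu^{-2}$, so only $O(m^{3/2})$ pairs have $D_{ij}>m^{-1/4}$. By [9, Theorem 3.4], the law (2) satisfies $\mathbb P(F\subseteq S)=\det R_F$. Since $R_{ii}\le1/m+a/\mu$, any two given agents both lie in $S$ with probability $O(m^{-2})$. Thus, with probability $1-o(1)$, all distinct $i,j\in S$ have $D_{ij}\le m^{-1/4}$.

We add this property, the start-up condition, and the conclusion of Lemma 2 with $\nu=1+1/\mu$ and $\delta=c/2$. For large $m$, the resulting event has probability at least $c$.

*Step 3: switching rules.* Take $[k_0,k_1]$ as in (12). By Proposition 1 and (9), there is a $k_2=k_0+O(m\log^2m)$ such that, on $[k_2,k_1]$, (6) holds and $z_i=z_i^\star$ outside $S$. In particular, $y=\sum_{j=0}^sz_j-f$. Define

$$\pi_j(k)=\sum_{t=1}^{k-k_2}\phi_j(t)z_j(k-t),\qquad\eta(k)=\frac{\bar\lambda(k)-\bar\lambda^\star}a+u_0-e_0G_0 .$$

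By (5), (6) and (12),

$$\eta(k)=O(1),\qquad\eta(k+1)-\eta(k)=(1+o(1))\,y(k)/m. \tag{14}$$

Apply (11) with $k'=k_2$ and $k\in[k_2+m,k_1]$. Its first term is $o(a)$. By (10) and (12), replacing $\alpha(k-t)$ with $a$ also costs $o(a)$. Split $z-u=(z-z^\star)+(z^\star-u)$, and note that (1) and (10) give

$$a\sum_{t\ge1}(W^t-M)(z^\star-u)=\lambda^\star-\bar\lambda^\star\mathbf 1-a(z^\star-u).$$

For $j\in S$, the other undecided agents contribute at most $sam^{-1/4}$. Also $\lambda_j^\star=u_j$ and $|u_j-u_0|\le2a\tau=o(1)$. Altogether, uniformly in $k$,

$$\frac{\ell_j(k)-u_j}a=\pi_j(k)+\eta(k)-\omega_j+o(1).$$

Combined with (13), this gives four rules for large $m$.

- (R1) If $\eta\ge-6\Delta$, agent $j\ge1$ is off whenever it was on in one of the previous $P_j-1$ iterations.
- (R2) If $\eta\le5\Delta$, agent $j\ge1$ is on whenever $\pi_j\le\hat\phi_j(P_j)+\Delta$.
- (R3) If $\eta\ge\Delta$, agent $0$ is off.
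- (R4) If $\eta\le-2\Delta$, agent $0$ is on whenever $\pi_0\le\hat\phi_0(P_0)$.

*Step 4: the average price.* We claim that $|\eta(k)|\le2\Delta$ for some $k\in[k_2+m,\,k_2+m\log m]$. Otherwise, since its increments are $O(1/m)$, $\eta$ stays above $2\Delta$ throughout this interval or stays below $-2\Delta$.

In the first case, (R1) and (R3) bound the average load by $f_0-f+o(1)\le-1/(4P_0)$. Then $\eta$ decreases by an amount of order $\log m$, contradicting (14).

In the second case, consider for $0\le j\le s$ the deficit

$$\Gamma_j(k)=\frac{k-k_2}{P_j}-\sum_{t=k_2}^{k-1}z_j(t).$$

Suppose that $\Gamma_j$ equals its running maximum at some $k$ in the interval. Then, for each $r$, the $r$-th most recent iteration since $k_2$ at which $j$ was on lies at least $rP_j$ iterations back. So $\pi_j(k)\le\hat\phi_j(P_j)$, the agent is on by (R2) or (R4), and $\Gamma_j$ decreases.

Now $\Gamma_j$ takes values in $\mathbb Z/P_j$ and rises by at most $1/P_j$ per iteration. It therefore never exceeds its maximum over $[k_2,k_2+m]$, which is at most $m$. So agent $j$ is on with frequency at least $1/P_j-o(1)$. The average load is then at least $f_0+1/P_0-f-o(1)\ge1/(4P_0)$, which again contradicts (14). This proves the claim.

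*Step 5: the violation.* For $\lfloor\sqrt m\rfloor$ iterations after the one just found, $|\eta|\le3\Delta$. By (R1), the iterations of this stretch at which agent $j\ge1$ is on are at least $P_j$ apart. After a bounded number of iterations, those preceding the stretch contribute at most $\Delta$ to $\pi_j$. By (R2), agent $j$ is then on exactly once every $P_j$ iterations.

By the Chinese remainder theorem, agents $1,\dots,s$ are all on at some iteration of the stretch. There $y\ge s-f>\theta$. Hence $K_f\ge k_0=\Theta(m^{1/\alpha_2})$, and decreasing $c$ if necessary completes the proof. □

**Remark 1.** *The lower bounds need some condition on the self-weights. With exact averaging, $W=M$, there is no disagreement, and the proof of Theorem 4(a) gives a polylogarithmic $K_f$ with high probability. Already $W=(I+M)/2$, on the same complete graph, falls under Theorem 4(b).* □

## IV. Application: Standard network topologies

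Consider the original factor $\theta=1$ and a constant step size $a=x/\kappa$, with $x>0$ fixed. Then $N(a)\le1+x$, so Corollary 1 applies on every topology once $m$ is large and $\varepsilon$ is small. The usual choice of weight $1/m$ on every edge makes $\varepsilon$ small whenever the maximum degree is $o(m)$.

On the complete graph with equal edge weights, $\kappa=(m-1)^2/(m\varepsilon)$, and $|S|-1$ converges in law to a Poisson variable of mean $x$. As $m\to\infty$ and $\varepsilon\to0$,

$$\mathbb P(K_f<\infty)\ \longrightarrow\ \exp(-x)\sum_{j\ge0}\frac{x^j}{j!\,(j+1)!}.$$

The limit is about $0.585$ for $x=1$ and about $0.045$ for $x=5$.

On the ring with edge weights $\varepsilon/2$, the eigenvalues of $L$ are $\varepsilon(1-\cos(2\pi j/m))$. Hence $\kappa=(m^2-1)/(6\varepsilon)$ and $N(a)\to\sqrt{3x}\coth\sqrt{3x}$.

The table lists orders of magnitude for equal edge weights. It shows that the critical step size is not determined by the spectral gap alone.

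| Network | Spectral gap $\mu_2$ | Critical step size $1/\kappa$ |
|---|---|---|
| Complete graph or regular expander | $\varepsilon$ | $\varepsilon/m$ |
| Square two-dimensional torus | $\varepsilon/m$ | $\varepsilon/(m\log m)$ |
| Ring | $\varepsilon/m^2$ | $\varepsilon/m^2$ |

## V. Concluding remarks

The tightening factor in [1]–[3] counts the agents that are undecided at a common price. On our example, replacing the common price by consensus changes that count from one to the number of trees in a random spanning forest. As a consequence, for the step sizes of Theorem 4, no general bound on the feasibility time of [3] can be of smaller order than $m^{1/\alpha_2}$, even with one coupling constraint and a constant spectral gap.

These lower bounds concern the scheme of [3] with an arbitrary fixed tightening factor. They do not apply to all distributed algorithms. Theorem 3 requires bounded $N(a)$ and self-weights close to one, and the probability obtained in Theorem 4(b) is small, although independent of $m$. The exponent $\alpha_2=1$, time-varying networks, and an exact law for several coupling constraints remain open.
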